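# Monte Carlo Control with Restarted Laplace Estimates: Polynomial Exploration and √T Regret in Finite Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace method for the $k$-armed bandit problem adds a fictitious payoff to each sample average and then acts greedily. We show that averaging and greedy choice also suffice for efficient exploration in finite episodic Markov decision processes (MDPs), with no model, no bootstrapping and no exploring starts. Our method passes fictitious payoffs back along each episode and restarts its averages whenever its policy changes.

Suppose that there are $S$ states and $k$ actions, that returns lie in $[0,1]$, and that episodes last at most $H$ steps or the discount factor is at most $1-1/H$. Given $H$ and the number of episodes $T$, the method has regret $\tilde O(H^{3/2}S\sqrt{kT}+H^4S^2k)$ with high probability. The leading term is optimal in $T$ and $k$ up to logarithms, though not in $S$ and $H$. In turn-based zero-sum games, self-play yields strategies whose duality gaps obey bounds of the same order.

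## 1. Statement of Problem and Background

A bandit learner can judge an action by averaging its payoffs. Monte Carlo control (Sutton & Barto, 1998) does the same in sequential problems: it averages the complete returns that followed an action and chooses greedily. It builds no transition model. It also does not bootstrap, meaning that the value estimate at one state never enters the estimate at another. We ask whether a method of this kind can explore efficiently.

There are $S$ nonterminal states and $k\ge2$ actions in each. Every episode begins at a state drawn independently from an unknown distribution $\nu$. Taking action $a$ in state $x$ produces a reward and either a next state or termination, according to an unknown law that depends only on $(x,a)$. The *return* is the sum of the rewards, discounted by a known factor $\gamma\in(0,1]$. From every state, whatever actions are taken, we assume that the episode ends with probability one and that its return lies in $[0,1]$.

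The learner knows the number of episodes $T$ and a number $H\ge1$ for which one of the following holds.

- **(F)** From every state, an episode lasts at most $H$ steps.
- **(D)** $\gamma\le1-1/H$. Episodes may have any length and may revisit states.

A policy $\pi$ maps states to actions. We write $V^\pi$ for its value function and $V^*,Q^*$ for the optimal values. The *loss* of $\pi$ is
$$\Delta(\pi)=\sum_x\nu(x)\,\bigl(V^*(x)-V^\pi(x)\bigr),$$
and the *regret* is the sum of the losses of the policies used in the $T$ episodes. A method is probably approximately optimal (PAO) if, with probability at least $1-\delta$, it outputs a policy of loss at most $\epsilon$.

### 1.1. Known Work and Results

Strehl (n.d.) studied the Laplace method, which pulls the arm with the greatest value of $(z+s)/(z+n)$. Here $n$ counts the arm's pulls, $s$ is their total payoff, and $z$ is a number of fictitious wins. He proved a PAO bound of order $k/\epsilon^4$, up to logarithms, and found that the method did well against interval estimation. Zhou, Li and Wang (2026) give a finite-horizon analysis of regularized greedy bandit rules.

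For unrestricted learners, exploration in finite MDPs is well understood. Polynomial bounds are known for model-based methods (Kearns & Singh, 2002) and for Q-learning (Strehl et al., 2006; Jin et al., 2018), and so is the minimax regret (Azar et al., 2017; Zamir et al., 2026). Fictitious observations and bonuses proportional to $1/n$ also work when combined with planning in a model (Szita & Lőrincz, 2008; Lee & Oh, 2025).

Less is known about Monte Carlo control. Most results assume *exploring starts*, which let the learner begin an episode anywhere and so remove the exploration problem. This is true of the convergence theorems of Tsitsiklis (2002) and Wang et al. (2022), and of the finite-sample bound of Chen et al. (2024). Without exploring starts, Dong et al. (2022) prove asymptotic convergence of a UCB version when optimal policies never revisit a state. Shah et al. (2026) treat tree-structured MDPs. Even on trees, common rules based on averaged returns can take more than exponential time (Coquelin & Munos, 2007; Orseau & Munos, 2024).

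Bootstrapping can also be avoided by storing a collection of exploratory policies that imitates exploring starts (Agarwal et al., 2020; Zanette et al., 2021; Mhammedi et al., 2023). The best of these sample bounds scale as $\epsilon^{-2}$, which gives regret of order $T^{2/3}$ when exploration is followed by exploitation.

To our knowledge, Theorem 5 is the first polynomial guarantee for greedy Monte Carlo control without exploring starts in general finite MDPs. We also know of no earlier $\sqrt T$ regret bound with polynomial coefficients for such MDPs that uses neither a model nor bootstrapping.

Three ingredients are borrowed. Count-based rewards appear in Strehl and Littman (2008). Lowering optimistic values only by a definite margin comes from Delayed Q-learning (Strehl et al., 2006). Inflating a bonus by $1+O(1/H)$ per step is the dilation of Luo, Wei and Lee (2021).

## 2. The Restarted Laplace Method

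We keep the fictitious payoff in the numerator of the Laplace estimate and drop the fictitious trials from the denominator. We also let the fictitious payoff grow with $n$, which improves the bound but is not essential (Corollary 6). For $\delta\in(0,1)$, set
$$L=\ln\frac{6ST^2}{\delta},\qquad \kappa=\frac1{6H},\qquad \lambda=\gamma(1+3\kappa),\qquad z_n=500H^2L+3\sqrt{nL}.$$
The *bonus* at count $n$ is $b(n)=\min\{1,z_n/n\}$, with $b(0)=1$. It is nonincreasing in $n$.

The method keeps a stored value $Q(x,a)$ for each state-action pair, initially 1, and a policy $\pi$ that is greedy for $Q$. Each state has three counters $n(x),s(x),c(x)$, initially 0. Let
$$q(x)=\max_{a\ne\pi(x)}Q(x,a)$$
be the stored value of the best rival action. Each episode is handled as follows.

1. Follow $\pi$, observing $x_1,r_1,\dots,x_\ell,r_\ell$.

2. Using the counts from before the episode, compute the real and fictitious returns
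$$G_h=\sum_{j\ge h}\gamma^{j-h}r_j,\qquad B_h=\gamma\sum_{j>h}\lambda^{j-h-1}\,b(n(x_j)).$$

3. For each visited state $x$, with first visit at step $h$, add $1$ to $n(x)$, add $G_h$ to $s(x)$, and add $B_h$ to $c(x)$. From its counters form
$$est_i(x)=\frac{s+(1+i\kappa)\,c+i\,z_n/3}{n},\qquad i=1,2.$$

4. State $x$ *fails* if $n(x)>z_{n(x)}$ and $est_2(x)<q(x)$. At each failing state, store $Q(x,\pi(x)):=est_1(x)$ and make $\pi(x)$ greedy again. If any state has failed, set all counters at all states to zero.

An *epoch* is a run of episodes between restarts. The policy is constant during an epoch. The method is deterministic and stores $O(Sk)$ numbers besides the current episode. A state receives from later states only their observed rewards and bonuses computed from their counts.

The restarts address a difficulty that is absent from bandits and trees. Two routes may lead to the same state at different times, so that one collects its bonuses while the other suffers its mistakes. Within an epoch the episodes are identically distributed, and every route sees the same average over time.

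The two estimates limit the number of restarts. An action is abandoned on the higher estimate and remembered by the lower one, so each switch makes measurable progress.

### 2.1. Basic Theoretical Properties

In case (F), $\lambda^j\le e^{1/2}<2$ for $j<H$. In case (D), $\lambda\le1-1/(2H)$. So every episode satisfies
$$\sum_{j=1}^{\ell}\lambda^{j-1}\le2H.\tag{1}$$

Fix an epoch with policy $\pi$. Let $r_\pi$ be its vector of expected rewards and $P_\pi$ its transition matrix on nonterminal states. Write $\mathcal Tf=r_\pi+\gamma P_\pi f$. Let $d(x)$ be the probability that an episode visits $x$, and let $b_t(x)$ be the bonus of $x$ at the start of the $t$-th episode of the epoch. Define
$$u_t(x)=\mathbb E_x\sum_{j\ge1}\lambda^{j-1}b_t(x_j),\qquad \beta_t=\gamma P_\pi u_t.$$
The expectation is over a new episode that starts at $x_1=x$ and follows $\pi$, with $b_t$ held fixed. Then $u_t=b_t+(1+3\kappa)\beta_t$, and both $u_t$ and $\beta_t$ lie in $[0,2H]$. Write $\bar u_m$ and $\bar\beta_m$ for their averages over $t=1,\dots,m$. Since $\mathcal TV^\pi=V^\pi$,
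$$\mathcal T(V^\pi+\bar u_m)=V^\pi+\bar\beta_m\le V^\pi+\bar u_m.\tag{2}$$

The first proposition relates these quantities to the counters.

**Proposition 1**

*With probability at least $1-\delta$, the following hold for every epoch, every state $x$ and every $m$, with the counters of $x$ read after step 3 of the $m$-th episode of the epoch. First, $n\ge d(x)m/2-30HL$. Second, if $n>z_n$, then*

*(a) $est_2(x)\le V^\pi(x)+\bar u_m(x)$;*

*(b) $est_1(x)\ge V^\pi(x)+\bar\beta_{m-1}(x)$;*

*(c) $est_1(x)\le V^\pi(x)+7H\,\bigl(est_2(x)-est_1(x)\bigr)$.*

*Proof.* Condition on the history before the epoch, and imagine that the epoch continues forever without a restart. The actual epoch is an initial segment of this process. Fix $x$ with $d(x)>0$, the other case being trivial, and omit $x$ from the notation.

The successive first-visit returns at $x$ are independent, lie in $[0,1]$, and have mean $V^\pi$. By Hoeffding's inequality, for each $n$,
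$$|s-nV^\pi|\le\sqrt{nL}\tag{3}$$
except with probability $2e^{-L}$.

Next, let $Y_t\in[0,R]$ be adapted variables with conditional means $\mu_t$, and let $0<\alpha\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm\alpha Y_t/R}$ is at most $e^{(\pm\alpha+\alpha^2)\mu_t/R}$. Markov's inequality then gives, for each $m$,
$$\Bigl|\sum_{t\le m}(Y_t-\mu_t)\Bigr|\le\alpha\sum_{t\le m}\mu_t+\frac{RL}{\alpha}$$
except with probability $2e^{-L}$.

Take $\alpha=1/(30H)$. The increments of $n$ lie in $[0,1]$ and have conditional mean $d$. The increments of $c$ lie in $[0,2H]$ and, by the Markov property at the first visit, have conditional mean $d\beta_t$. Hence
$$|n-dm|\le\alpha dm+30HL,\qquad |c-dm\bar\beta_m|\le\alpha dm\bar\beta_m+60H^2L.\tag{4}$$
There are at most $T$ epochs, $S$ states, and $T$ values of $n$ or $m$. So (3) and (4) hold throughout except with probability $6ST^2e^{-L}=\delta$. The first claim follows from (4).

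Now suppose that $n>z_n$. Then $30HL\le0.06n$, so (4) gives $dm\le1.25n$. Combining the two parts of (4) and using $\bar\beta_m\le2H$,
$$|c-n\bar\beta_m|\le2\alpha dm\bar\beta_m+120H^2L\le\tfrac\kappa2\,n\bar\beta_m+120H^2L.$$
Since $\kappa\le1/6$, this implies
$$(1+2\kappa)c\le(1+3\kappa)n\bar\beta_m+160H^2L,\qquad (1+\kappa)c\ge n\bar\beta_m-140H^2L.\tag{5}$$
Note also that $z_n/3\ge160H^2L+\sqrt{nL}$.

For (a), inequalities (3) and (5) give $est_2\le V^\pi+(1+3\kappa)\bar\beta_m+z_n/n$. The bonus is nonincreasing, so $b_t\ge z_n/n$ for all $t\le m$. The right side is therefore at most $V^\pi+\bar u_m$.

For (b), the same inequalities give $est_1\ge V^\pi+\bar\beta_m+2H/n$. Since $m\bar\beta_m\ge(m-1)\bar\beta_{m-1}$ and $m\ge n\ge2$, we have $\bar\beta_{m-1}\le\bar\beta_m+2H/n$.

For (c), inequality (3) gives
$$n(est_1-V^\pi)\le(1+\kappa)c+2z_n/3\le(1+1/\kappa)(\kappa c+z_n/3).$$
Here $1+1/\kappa\le7H$, and $\kappa c+z_n/3=n(est_2-est_1)$. $\square$

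For the rest of this subsection we work on the event of Proposition 1.

An observed return reflects every mistake made later in the episode. A low average might therefore condemn a good action. The next proposition rules this out: until some state fails, the bonuses cover all later mistakes, and no error compounds with depth.

**Proposition 2**

*Suppose that no state fails after the $m$-th episode of an epoch. If a function $f$ satisfies $f(x)\le\max\{q(x),\mathcal Tf(x)\}$ at every state, then $f\le V^\pi+\bar u_m$.*

*Proof.* Put $U=V^\pi+\bar u_m$. We first show that $U\ge q$. Stored values only decrease, because at a failure
$$est_1(x)<est_2(x)<q(x)\le Q(x,\pi(x)).\tag{6}$$
Thus $q\le1$. If $n(x)\le z_{n(x)}$, then $b_t(x)=1$ for all $t\le m$, so $U(x)\ge1\ge q(x)$. Otherwise $q(x)\le est_2(x)\le U(x)$, by the absence of failure and Proposition 1(a).

Let $D=\max\{f-U,0\}$. If $D(x)>0$, then $f(x)>q(x)$, so $f(x)\le\mathcal Tf(x)$. By (2),
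$$D(x)\le\mathcal Tf(x)-\mathcal TU(x)\le\gamma P_\pi D(x).$$
Hence $D\le\gamma P_\pi D$ at every state. In both (F) and (D), the powers of $\gamma P_\pi$ tend to zero. So $D=0$. $\square$

It follows that stored values stay optimistic. Moreover, each switch removes a fixed fraction of the error in one of them.

**Proposition 3**

*At all times $Q\ge Q^*$. If no state fails after the $m$-th episode of an epoch, then $V^*\le V^\pi+\bar u_m$. The number of epochs is at most $K:=4SkHL$.*

*Proof.* Suppose that $Q\ge Q^*$ at the start of an epoch, as is true initially. Then
$$V^*(x)=\max_aQ^*(x,a)\le\max\{q(x),\mathcal TV^*(x)\},$$
and Proposition 2 gives the second claim for this epoch.

Let $x$ fail after episode $m$. Then $m\ge2$, and no state failed after episode $m-1$. By (2) and Proposition 1(b),
$$Q^*(x,\pi(x))=\mathcal TV^*(x)\le V^\pi(x)+\bar\beta_{m-1}(x)\le est_1(x).$$
So $Q\ge Q^*$ at the start of the next epoch. The first two claims follow by induction.

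Let $e$ and $e'$ be the values of $Q-Q^*$ at the pair $(x,\pi(x))$ before and after it is stored, and let $g=est_2(x)-est_1(x)$. Inequality (6) gives $e\ge e'+g$. Since $V^\pi(x)\le Q^*(x,\pi(x))$, Proposition 1(c) gives $e'\le7Hg$. Therefore
$$e\ge\Bigl(1+\frac1{7H}\Bigr)e',\qquad e\ge g\ge\frac{z_n}{3n}\ge\frac1T.$$
The initial error is at most 1, and $\ln(1+1/(7H))\ge1/(8H)$. So each pair is stored at most $1+8H\ln T$ times. Every epoch but the last ends with a store, and $L\ge1+2\ln T$. The number of epochs is thus at most $Sk(1+8H\ln T)+1\le K$. $\square$

It remains to add up the bonuses within an epoch. Let $W\le S$ be the largest number of states that a single policy visits with positive probability. Put
$$N=W\ \text{ in case (F)},\qquad N=HW\ \text{ in case (D)}.$$
The method does not need to know $W$.

**Proposition 4**

*In any epoch of length at least $m$,*
$$m\sum_x\nu(x)\bar u_m(x)\le24\sqrt{HNLm}+4000H^2NL^2.$$

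*Proof.* Let $w(x)=\mathbb E\sum_j\lambda^{j-1}\mathbf 1\{x_j=x\}$ for an episode started from $\nu$. The left side equals $\sum_xw(x)\sum_{t\le m}b_t(x)$. Only states with $d(x)>0$ contribute, and we sum over these.

By (1), $\sum_xw(x)\le2H$ and $w(x)\le2Hd(x)$. In case (F), a state cannot recur under $\pi$, since episode lengths would then be unbounded. So in that case $w(x)\le2d(x)$. In both cases, using the Cauchy–Schwarz inequality for the second bound,
$$\sum_x\frac{w(x)}{d(x)}\le2N,\qquad \sum_x\frac{w(x)}{\sqrt{d(x)}}\le2\sqrt{HN}.\tag{7}$$

Put $y=d(x)t$. By Proposition 1, the count of $x$ before episode $t$ is at least $y/2-31HL$. If $y\ge124HL$, this is at least $y/4$, and so
$$b_t(x)\le\frac{2000H^2L}{y}+6\sqrt{\frac Ly}.$$
If $y<124HL$, the same inequality holds because its right side exceeds 1. Since $\sum_{t\le m}1/t\le L$ and $\sum_{t\le m}t^{-1/2}\le2\sqrt m$,
$$\sum_{t\le m}b_t(x)\le\frac{2000H^2L^2}{d(x)}+12\sqrt{\frac{Lm}{d(x)}}.$$
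Multiply by $w(x)$, sum over $x$, and apply (7). $\square$

By Propositions 3 and 4, a poor policy cannot survive a long epoch, and there are few epochs. This gives the main theorem.

**Theorem 5**

*Consider any MDP satisfying the assumptions of Section 1. Let $K=4SkHL$ and*
$$M_\epsilon=\max\Bigl\{\frac{2304\,HNL}{\epsilon^2},\ \frac{8002\,H^2NL^2}{\epsilon}\Bigr\}.$$
*With probability at least $1-\delta$, the restarted Laplace method changes its policy fewer than $K$ times and has the following properties.*

*(i) Its regret is at most $48HL\sqrt{SkNT}+16004\,SkNH^3L^3$.*

*(ii) For every $\epsilon>0$, at most $KM_\epsilon$ episodes use a policy of loss greater than $\epsilon$.*

*(iii) If $T>KM_\epsilon$, the policy of the longest epoch has loss at most $\epsilon$.*

*Proof.* Proposition 3 bounds the number of epochs. Consider an epoch of length $m$ with policy $\pi$. If $m\ge2$, no state failed after episode $m-1$, so Propositions 3 and 4 bound $(m-1)\Delta(\pi)$. The last episode adds at most 1. So for every $m\ge1$,
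$$m\Delta(\pi)\le24\sqrt{HNLm}+4001H^2NL^2.\tag{8}$$
The epoch lengths $m_i$ sum to $T$, so $\sum_i\sqrt{m_i}\le\sqrt{KT}$. Summing (8) proves (i).

If $\Delta(\pi)>\epsilon$, one of the two terms on the right of (8) exceeds $m\epsilon/2$, and hence $m\le M_\epsilon$. This proves (ii). If $T>KM_\epsilon$, the longest epoch is longer than $M_\epsilon$, which proves (iii). $\square$

The leading term of the regret is thus $\tilde O(HS\sqrt{kT})$ in case (F) and $\tilde O(H^{3/2}S\sqrt{kT})$ in case (D), where $\tilde O$ hides logarithmic factors. In both cases the method is PAO with
$$T=\tilde O\Bigl(\frac{S^2kH^3}{\epsilon^2}+\frac{S^2kH^4}{\epsilon}\Bigr)$$
episodes. A fixed fictitious payoff, as in the original Laplace method, also gives polynomial bounds.

**Corollary 6**

*If every $z_n$ is replaced by the constant $z=500H^2L+3\sqrt{TL}$, then with probability at least $1-\delta$ the regret is at most $K(8NLz+1)=\tilde O\bigl(SkHN(\sqrt T+H^2)\bigr)$.*

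*Proof.* Propositions 1–3 use only that $z_n/n$ is nonincreasing and that $z_n\ge500H^2L+3\sqrt{nL}$ for $n\le T$. The proof of Proposition 4 now gives $b_t(x)\le4z/(d(x)t)$, so by (7) its bound becomes $8NLz$. Each epoch therefore contributes at most $8NLz+1$. $\square$

### 2.2. Comparison with Other Methods

Already with one state, any method has worst-case regret of order $\sqrt{kT}$ for $T\ge k$ (Auer et al., 2002) and needs order $k/\epsilon^2$ samples to be PAO (Mannor & Tsitsiklis, 2004). The leading terms of Theorem 5 therefore have the right dependence on $T$, $\epsilon$ and $k$, up to logarithms.

The best unrestricted methods have regret of order $\sqrt{SkT}$, apart from logarithms and powers of $H$. Our leading term is larger by $\sqrt W\le\sqrt S$. In case (F) with a deterministic start and deterministic transitions, $W\le H$, and this extra dependence on $S$ disappears.

The more obvious extension of the Laplace method runs a separate copy at each state. The usual combination lock (see Whitehead, 1991) shows that this is exponentially worse. The same holds for separate copies of interval estimation, UCB or $\epsilon$-greedy sampling.

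**Proposition 7**

*Suppose that each state chooses its actions using only its own earlier actions, the returns that followed them, and random bits. For every integer $H\ge1$, there is a deterministic problem of type (F), with $H$ states, two actions and optimal value 1, in which with probability at least $1/2$ the first $2^{H-1}$ episodes earn nothing.*

*Proof.* Take $\gamma=1$ and arrange the states in a chain. At each state, an independent fair coin selects the action that advances, and the other action ends the episode. The only reward is 1, for advancing from the last state.

Remove this reward. Then all returns are zero, and the action taken at the $h$-th state in a given episode depends only on the first $h-1$ coins and the random bits. So each episode passes all $H$ states with probability $2^{-H}$. The probability that one of the first $2^{H-1}$ episodes does so is at most $1/2$. The runs with and without the reward agree until that happens. Some fixed outcome of the coins therefore has the stated property. $\square$

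## 3. Results for Two-Player Games

Now let each state belong to one of two players, Max and Min, who receive the return and one minus the return, respectively. The other assumptions of Section 1 remain in force. Thus the game may have chance moves, several routes to the same position and, in case (D), cycles. Let $V^*$ and $Q^*$ denote the minimax values for Max.

We run the method in self-play with one change: at a state of Min, step 3 adds $1-G_h$ to $s(x)$. The stored values at each state then refer to the payoff of its owner.

Let $\pi_i$ be the joint policy in epoch $i$. It may play badly after an unexpected move, so we build strategies that fall back on earlier epochs, in the spirit of the certified policies of Bai, Jin and Yu (2020). Min's strategy $\sigma_i^-$ follows $\pi_i$ for as long as Max does. If Max plays $a\ne\pi_i(x)$ at $x$, then from the next state on Min uses $\sigma_j^-$, where $j<i$ is the last epoch at whose end $Q(x,a)$ was stored. If there is no such epoch, Min uses an arbitrary fixed policy. Max's strategy $\sigma_i^+$ is defined symmetrically. Both can be read from a record of the switches.

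Let $f_i^+(x)$ be the largest expected return that Max can obtain from $x$ against $\sigma_i^-$. Let $f_i^-(x)$ be the smallest that Min can force against $\sigma_i^+$. Then $f_i^-\le V^*\le f_i^+$. The *duality gap*
$$\Gamma_i=\sum_x\nu(x)\bigl(f_i^+(x)-f_i^-(x)\bigr)$$
bounds the amount by which either strategy can be exploited.

**Theorem 8**

*In any such game, with probability at least $1-\delta$, self-play has at most $2K$ epochs. If $m_i$ is the length of epoch $i$, then $\sum_im_i\Gamma_i$ is at most four times the bound in Theorem 5(i). If $T>2KM_{\epsilon/2}$, the longest epoch has $\Gamma_i\le\epsilon$.*

*Proof.* Proposition 1 holds with $1-V^\pi(x)$ in place of $V^\pi(x)$ at the states of Min, and Proposition 4 is unchanged.

We claim that a value $Q(x,a)$ stored at a state of Max at the end of epoch $j$ bounds the expected return that Max can obtain by playing $a$ at $x$ and then facing $\sigma_j^-$. The initial value 1 bounds every return. Assume the claim for all $j<i$, and consider epoch $i$, with $\pi=\pi_i$.

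At a state of Max, the definition of $\sigma_i^-$ gives $f_i^+(x)\le\max\{q(x),\mathcal Tf_i^+(x)\}$. At a state of Min, $f_i^+(x)=\mathcal Tf_i^+(x)$. The proof of Proposition 2 therefore needs $U\ge q$ only at the states of Max, where it holds as before. That proof applies equally with the players exchanged, since $1-V^\pi$ is nonnegative and satisfies an affine recursion with the same matrix $\gamma P_\pi$. So if no state fails after episode $m$,
$$V^\pi-\bar u_m\le f_i^-\le V^*\le f_i^+\le V^\pi+\bar u_m.\tag{9}$$
If a state $x$ of Max fails after episode $m$, then (9) for $m-1$, (2) and Proposition 1(b) give
$$\mathcal Tf_i^+(x)\le V^\pi(x)+\bar\beta_{m-1}(x)\le est_1(x).$$
This proves the claim for epoch $i$. The claim for Min is symmetric. In particular, every stored value is at least the minimax value of that action to its owner.

To count epochs, consider the same failure. The left half of (9) gives $Q^*(x,\pi(x))\ge V^\pi(x)-\bar\beta_{m-1}(x)$. In the notation of Proposition 3, parts (b) and (c) of Proposition 1 yield
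$$0\le e'\le est_1(x)-V^\pi(x)+\bar\beta_{m-1}(x)\le2\bigl(est_1(x)-V^\pi(x)\bigr)\le14Hg.$$
The same holds for Min. As before, $e\ge e'+g$ and $g\ge1/T$. So each pair is stored at most $1+15H\ln T$ times, and there are at most $2K$ epochs.

Finally, (9), Proposition 4 and $\Gamma_i\le1$ bound $m_i\Gamma_i$ by twice the right side of (8) with $m=m_i$. The remaining claims follow as in Theorem 5. $\square$

## 4. Future Work

The main open question is whether the factor $\sqrt W$ can be removed. It arises because a switch at one state restarts every counter, including those of states whose returns are unaffected. A more selective restart rule might give the minimax dependence on $S$.

Our analysis relies on the restarts, so it does not settle the convergence of the textbook algorithm, which never discards a return. We have not optimized the constants or run experiments, and it remains to be seen how small a fictitious payoff suffices in practice.
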